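# Vanishing Elephants: Relational Defaults, Circumscription, and the Price of Inheritance

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is told that elephants typically like zookeepers has learned something about what elephants like. Has it also learned how many elephants there are? We show that, according to the random-worlds method of Bacchus, Grove, Halpern, and Koller, it has. From their own elephant–zookeeper knowledge base, the method concludes with degree of belief 1 that Clyde is the only elephant. Told that Dumbo is an elephant too, it concludes that Dumbo is Clyde. We give general conditions under which statistics about a relation make random worlds *circumscribe* a class, in McCarthy's sense.

Our main result is that this effect extends well beyond the uniform prior. Any prior that lets tuples of individuals inherit the default of their reference class must make two opposing defaults, over large disjoint classes, exponentially improbable in the size of the smaller class. Suppose that the prior is also smooth, meaning roughly that changing a sublinear number of facts has a subexponential effect. Then two opposing defaults that relate elephants to disjoint, non-negligible classes make it circumscribe the elephants. This holds over every unary background that allows their number to stay bounded. Examples show that none of inheritance, smoothness, and Bayesian conditioning can be dropped.

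## 1 Introduction

Imagine an agent who keeps the records of a zoo. It is told that elephants are typically gray, and that elephants typically like zookeepers. It should use these defaults to form expectations about an elephant called Clyde: he is probably gray, and he probably likes Eric the zookeeper. It should not use them to take a census. Neither default suggests that elephants are extinct, or that Clyde is the last one.

The *random-worlds method* [BGHK96] reads a default as saying that almost all members of a reference class have some property. Its degree of belief in a sentence is the limiting fraction of the finite models of the knowledge base in which that sentence holds. One of its attractions is that it treats our two defaults alike: the reference class of the second is simply a set of pairs. The method has mostly been judged by what it concludes about members of a reference class. Here we ask about the class itself. *What does a relational default say about the size of its reference class, and does the answer depend on the prior?*

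The default about color has a mild effect. It lowers the expected proportion of elephants from 1/2 to 1/3. The default about zookeepers is another matter, because each additional elephant brings with it a constraint for every zookeeper. In the knowledge base that [BGHK96] uses to illustrate relational defaults, almost all worlds have exactly one elephant (Theorem 4.3).

This is an instance of a general pattern. Take statistics other than 1/2 about an otherwise unconstrained relation, over disjoint reference classes. If each member of a class $A$ contributes more than logarithmically many tuples to each reference class, then random worlds concentrates on the models in which $A$ is minimal (Theorem 4.4).

It is natural to blame the uniform prior, which is known to be unable to learn. A prior that learns might notice what the first few elephants like, and be unsurprised by the rest. Our main result shows that this hope conflicts with a familiar requirement on default reasoning. We want Clyde and Eric to *inherit* the default for their class, even if they are unusual in ways that have nothing to do with liking. We show that inheritance alone, assumed only in the limit, makes opposing defaults exponentially improbable in the size of the smaller reference class (Theorem 5.3). No symmetry or independence is assumed of the prior.

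Now suppose that elephants typically like zookeepers and typically do not like poachers. Suppose that these two groups are disjoint and non-negligible, and that the remaining knowledge is unary and permits a bounded number of elephants. Then every smooth prior that supports inheritance concentrates on the models with a minimal set of elephants (Theorem 5.6). Both the uniform prior and the random-propensities prior, which does learn, are of this kind.

Section 2 reviews related work and Section 3 fixes the definitions. Section 4 treats random worlds and Section 5 treats other priors. Section 6 examines what can be gained by dropping each hypothesis. The longer proofs are collected in Appendix A.

## 2 Earlier work

### 2.1 Vanishing classes

Circumscription [McC80, McC86] reasons from the models in which a chosen predicate is as small as possible. A known side effect is that exceptional classes disappear: if emus are abnormal birds, one concludes that there are no emus [EKP91]. Probabilistic semantics has been offered as a cure. Buntine [Bun91] observes that it makes emus rare without abolishing them, and [BGHK96, Section 3.5] counts the avoidance of unwanted universal conclusions among the merits of random worlds. Both discussions concern unary defaults.

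### 2.2 Inheritance

Theorem 5.16 of [BGHK96] says, under syntactic conditions, that an individual inherits the statistics of its smallest reference class whatever else is known about it. Koller and Halpern [KH96] obtain results of this kind for other priors, including the random-propensities prior of [BGHK92]. The corresponding behavior for pairs is asked for in [BGHK96, Section 3.4]. There, the approach of Lehmann and Magidor [LM90] is faulted because an irrelevant peculiarity of Eric blocks the conclusion that Clyde likes him.

The closest impossibility theorem we know is due to Halpern and Koller [HK04]. They show that a representation-independent inference procedure that ignores irrelevant information is essentially entailment. We do not assume representation independence, and our hypotheses are met by the standard priors.

### 2.3 Relations and domain size

It is not new that the $N^2$ facts about a binary relation can outweigh the $N$ facts about a unary predicate. Grove, Halpern, and Koller [GHK94] point out that the link between random worlds and maximum entropy runs into trouble with non-unary knowledge. In Markov logic, marginal probabilities can be driven to 0 or 1 as the domain grows [PBK+14, MBGS19, Wei21].

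The counting in Section 4 rests on the same imbalance. What we add there is the identification of the surviving worlds as minimal models, and the consequences for existence and identity. The works just cited analyze specified distributions. In Section 5 no distribution is specified, and the imbalance has to be deduced from a qualitative rule of inference.

## 3 The formalism

### 3.1 The language

We use the language $\mathcal L^{\approx}$ of [BGHK96]. It is first-order logic with equality over a finite vocabulary, extended with approximate comparisons of proportions. A *world of size $N$* interprets the vocabulary over $\{1,\dots,N\}$.

Each comparison has a subscript $i$ and is evaluated using a tolerance $\tau_i>0$. If $n$ tuples satisfy $\psi(\vec x)$, and $s$ of them also satisfy $\varphi(\vec x)$, then
$$\|\varphi\mid\psi\|_{\vec x}\approx_i\alpha \quad\text{holds iff}\quad |s-\alpha n|\le\tau_i n .$$
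We call $\psi$ the *reference class*. The statement is true when this class is empty. It is a *default* if $\alpha\in\{0,1\}$. Similarly, $\alpha\preceq_i\|\psi(x)\|_x$ says that at least $(\alpha-\tau_i)N$ elements satisfy $\psi$.

We write $\chi[\vec\tau]$ for the sentence $\chi$ evaluated with the tolerances $\vec\tau$. We call $\chi$ *eventually consistent* if, for all small enough $\vec\tau$, the sentence $\chi[\vec\tau]$ has models of all large sizes.

### 3.2 Degrees of belief

**Definition 3.1:** A *prior* is a sequence $\mu=(\mu_N)$, where $\mu_N$ is a strictly positive probability distribution on the worlds of size $N$. We write $\Pr^\mu_\infty(\varphi\mid KB)=p$ if the lower and upper limits of $\mu_N(\varphi[\vec\tau]\mid KB[\vec\tau])$, as $N\to\infty$, both tend to $p$ as $\vec\tau\to\vec0$.

Random worlds uses the uniform prior, for which we omit the superscript. In the version of *random propensities* used here, each predicate independently receives a propensity drawn uniformly from $[0,1]$, and holds of each tuple independently with that probability. The remaining symbols are uniform and independent. Under this prior, a specification of $n$ facts about one predicate, $s$ of them positive, has probability
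$$\frac1{(n+1)\binom ns}. \tag{1}$$

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. We use the standard estimates
$$\sum_{i\le pn}\binom ni\le e^{nH(p)}\quad(p\le\tfrac12),\qquad\qquad \binom ns\ge\frac{e^{nH(s/n)}}{n+1}. \tag{2}$$

### 3.3 Minimal worlds

**Definition 3.2:** Let $A$ be a unary predicate and $V$ a set of other symbols. A world $W$ satisfying $\chi[\vec\tau]$ is *$A$-minimal for $\chi[\vec\tau]$, with $V$ varying*, if there is no world of the same size that satisfies $\chi[\vec\tau]$, agrees with $W$ outside $\{A\}\cup V$, and interprets $A$ as a proper subset of $A^W$.

These are the finite models of the circumscription of $A$ with $V$ variable [McC86].

## 4 Random worlds and circumscription

### 4.1 Elephants and zookeepers

We first record what a single statistic costs.

**Lemma 4.1:** *Let $\alpha\in[0,1]$ and $0<\tau<|\alpha-\frac12|$. Let $w(n)$ be the fraction of subsets of an $n$-element set whose size is within $\tau n$ of $\alpha n$. There are $\lambda>0$ and $n_0$ such that $w(n)\le e^{-\lambda n}$ for all $n$, and*
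$$w(n)\ge(n+1)^{-2}e^{-\lambda n}\qquad\text{if } n=0 \text{ or } n\ge n_0.$$
*If $\alpha\in\{0,1\}$, then $\lambda=\ln2-H(\tau)$.*

**Proof:** By taking complements, assume that $\alpha>\frac12$. Put $\theta=\alpha-\tau\in(\frac12,1)$ and $\lambda=\ln2-H(\theta)$. The upper bound follows from (2). For large $n$, the size $s=\lceil\theta n\rceil$ is allowed, and $nH(s/n)=nH(\theta)-O(1)$. So (2) gives the lower bound as well. ∎

The effect is already visible with modest numbers.

**Example 4.2:** Suppose that elephants typically like zookeepers, with tolerance $0.01$, that Clyde is an elephant, and that there are exactly fifty zookeepers among $N=10^{10}$ individuals. The odds in favor of there being another elephant are
$$\sum_{j\ge1}\binom{N-1}{j}\frac{w(50(j+1))}{w(50)}\le 2^{50}e^{-50\lambda}\left((1+e^{-50\lambda})^N-1\right)<0.003,$$
where $\lambda=\ln2-H(0.01)\approx0.637$. ∎

Now consider the knowledge base $KB_{likes}$ of [BGHK96, Example 4.4]:
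$$\begin{array}{l}
\|Likes(x,y)\mid Elephant(x)\wedge Zookeeper(y)\|_{x,y}\approx_1 1\ \wedge\\
\|Likes(x,Fred)\mid Elephant(x)\|_x\approx_2 0\ \wedge\\
Zookeeper(Fred)\wedge Elephant(Clyde)\wedge Zookeeper(Eric).
\end{array}$$
It is shown there that Clyde is believed to like Eric and not to like Fred. Those conclusions are correct, but they are accompanied by two others.

**Theorem 4.3:**
$$\Pr\nolimits_\infty\big(\forall x\,(Elephant(x)\Rightarrow x=Clyde)\mid KB_{likes}\big)=1,$$
$$\Pr\nolimits_\infty\big(Dumbo=Clyde\mid KB_{likes}\wedge Elephant(Dumbo)\big)=1.$$

Here the size of neither class is given. The first default is cheapest when there is one elephant or one zookeeper, and Fred's unpopularity excludes the second possibility.

### 4.2 The general case

In the next theorem the background $KB_0$ may use the whole language, including function symbols and nested proportions.

**Theorem 4.4:** *Let $A$ be a unary predicate, $R$ a predicate of arity $r+1\ge2$, and $V$ a set of other symbols. Let*
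$$KB=KB_0\wedge\bigwedge_{i=1}^m\|R(x,\vec y)\mid A(x)\wedge\beta_i(x,\vec y)\|_{x,\vec y}\approx_i\alpha_i ,$$
*where $m\ge1$, each $\alpha_i\in[0,1]\setminus\{\frac12\}$, and $KB_0$ is eventually consistent. Assume that:*

*(a) $R$ does not occur in $KB_0$, and no symbol of $\{R,A\}\cup V$ occurs in any $\beta_i$;*

*(b) $KB_0$ entails that the $\beta_i$ are pairwise disjoint;*

*(c) for each small enough $\vec\tau$ there are numbers $b_N$, with $b_N/\ln N\to\infty$, such that in every model of $KB_0[\vec\tau]$ of large size $N$, at least $b_N$ tuples satisfy $\beta_i(a,\vec y)$, for each $i$ and each $a\in A$;*

*(d) the symbols in $V$ have $e^{o(b_N)}$ joint interpretations.*

*Then, for each small enough $\vec\tau$, the fraction of models of $KB[\vec\tau]$ that are $A$-minimal for $KB_0[\vec\tau]$, with $V$ varying, tends to 1 as $N\to\infty$.*

Hence every sentence true in all the minimal worlds has degree of belief 1. Condition (d) always allows constants to vary. If $b_N$ is of order $N^r$, it allows all symbols of arity less than $r$ to vary.

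**Example 4.5:** Suppose that about 10% of individuals are zookeepers, and that elephants typically like zookeepers. If nothing else is known, random worlds concludes that there are no elephants. If a hundred elephants are named, it concludes that they are one and the same. If they are declared distinct, it concludes that there are no others. The same happens if the default is weakened to say that liking holds for about 51% of elephant–zookeeper pairs. ∎

Some growth condition is needed in (c). Suppose that there are $b\le\ln N$ zookeepers, and that the default is all we know about elephants. Then worlds with one elephant outnumber worlds with none by a factor of at least $N2^{-b}$, which tends to infinity.

## 5 Other priors

### 5.1 Inheritance

Fix a predicate $R$. We require inheritance only for defaults about $R$, and only when no two reference classes compete.

**Definition 5.1:** A knowledge base
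$$KB_0\wedge\bigwedge_{i=1}^m\|R(\vec x)\mid\psi_i(\vec x)\|_{\vec x}\approx\alpha_i\qquad(\alpha_i\in\{0,1\})$$
is *simple* if

- $R$ occurs neither in the background $KB_0$ nor in any $\psi_i$;
- each displayed default has its own subscript, used nowhere else;
- $KB_0$ is eventually consistent and entails that the $\psi_i$ are pairwise disjoint.

A prior $\mu$ *inherits* if $\Pr^\mu_\infty(R(\vec c)\mid KB)=\alpha_i$ whenever $KB$ is simple, $\vec c$ is a tuple of distinct constant symbols, and $KB_0\models\psi_i(\vec c)$.

For unary $R$, this is a special case of the property in [BGHK96, Theorem 5.16]. That paper notes that its theorem can fail for tuples when the query is a compound formula. For atomic queries there is no such difficulty.

**Proposition 5.2:** *Suppose that, when all other symbols are fixed, the probability of a world depends only on $|R|$. Then $\mu$ inherits. In particular, random worlds and random propensities inherit.*

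**Proof:** Fix an interpretation of the other symbols that satisfies $KB_0[\vec\tau]$. Permuting the tuples of the class $\psi_i$ preserves $|R|$ and the truth of every default. So, given $KB[\vec\tau]$, all tuples of this class are equally likely to be in $R$. Their common probability is the expected proportion of $R$ in the class, which is within the tolerance of $\alpha_i$. Now average over the other symbols. ∎

### 5.2 The price of inheritance

One default need not be expensive. Under random propensities, the number of $R$-tuples in a given class is uniformly distributed, so a default with tolerance $\tau\le1$ has probability at least $\tau/2$, however large the class. Two opposing defaults are different.

**Theorem 5.3:** *Let $\mu$ be a prior that inherits. Let $KB'\wedge\Delta$ be a simple knowledge base, where $\Delta$ consists of two of its defaults,*
$$\|R(\vec x)\mid\psi_1\|_{\vec x}\approx1\qquad\text{and}\qquad\|R(\vec x)\mid\psi_2\|_{\vec x}\approx0 .$$
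*Suppose that, for some tuple $\vec c$ of distinct constant symbols, the background entails that $\vec c$ lies in none of the other reference classes $\psi_i$.*

*Then there is $\gamma>0$ with the following property. Let all tolerances be at most $\gamma$. Suppose that $\psi_1$ and $\psi_2$ each contain at least $m_N$ tuples in every model of $KB'[\vec\tau]$ of large size $N$, where $m_N\to\infty$. Then, for all large $N$,*
$$\mu_N\big(\Delta[\vec\tau]\mid KB'[\vec\tau]\big)\le e^{-\gamma m_N}.$$

The idea is to move the single tuple $\vec c$ from one reference class to the other. By inheritance, this reverses our belief in $R(\vec c)$. Yet the two knowledge bases disagree only on worlds that are within one exception of violating a default. Such worlds must therefore carry a substantial share of the probability. Since this is so at every small tolerance, the probability of $\Delta$ grows geometrically with the number of exceptions allowed.

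Integrating a one-coordinate estimate over a parameter is a familiar device in percolation theory [Rus81]. Here the parameter is the tolerance. It will be important that $\gamma$ does not shrink as the tolerances do.

### 5.3 Smooth priors

From now on $R$ is binary. Theorem 5.3 shows that worlds with many elephants are expensive. We also need to know that the prior has no equally strong prejudice against worlds with few.

**Definition 5.4:** For $S\subseteq\{1,\dots,N\}$, an *$S$-description* specifies the value of each constant, the truth value of each unary predicate at each element, and the truth value of $R(a,b)$ for all $a\in S$ and all $b$. We call these values its *entries*, and identify it with the set of worlds that fit it.

- A prior $\mu$ is *moderate* if for each $k$ there is $K$ such that, for large $N$, every $S$-description with $|S|\le k$ has probability at least $e^{-KN}$.
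- It is *smooth* if for each $k$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for large $N$. Whenever $|S|\le k$ and two $S$-descriptions $\omega,\omega'$ differ in at most $\eta N$ entries, we have $\mu_N(\omega)\le e^{\epsilon N}\mu_N(\omega')$.

Both conditions concern only boundedly many rows of $R$ at a time.

**Proposition 5.5:** *Every smooth prior is moderate. Random worlds and random propensities are smooth.*

**Proof:** Fix $k\ge1$ and $|S|\le k$. There are $e^{O(N)}$ $S$-descriptions, so one of them has probability at least $e^{-O(N)}$. Take the $\eta$ given by smoothness for $\epsilon=1$. Any two $S$-descriptions are joined by a bounded number of steps, each changing at most $\eta N$ entries. This proves the first claim.

Under random worlds, all $S$-descriptions are equally likely. Under random propensities, the probability of a description is a common factor times a product of boundedly many terms (1), each with $n\le kN$. The identity
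$$\binom n{s+t}\binom{s+t}t=\binom ns\binom{n-s}t$$
shows that changing $s$ by $t\le\eta N$ changes such a term by a factor of at most $\binom nt\le e^{kNH(\eta/k)}$. Now take $\eta$ small. ∎

Read $A$ as "elephant", $B_1$ as "zookeeper", $B_2$ as "poacher", and $R$ as "likes". Let $D$ be
$$\|R(x,y)\mid A(x)\wedge B_1(y)\|_{x,y}\approx_1 1\ \wedge\ \|R(x,y)\mid A(x)\wedge B_2(y)\|_{x,y}\approx_2 0 .$$
We can now state the main result.

**Theorem 5.6:** *Let $KB_0$ be a sentence over unary predicates and constants that entails that $B_1$ and $B_2$ are disjoint. Assume that it does not use the subscripts 1 and 2, and that the vocabulary has two constants $c_1,c_2$ that do not occur in it. Suppose that there are $\delta>0$ and $j$ such that, for all small enough $\vec\tau$ and all large $N$,*

*(i) every model of $KB_0[\vec\tau]$ of size $N$ has $|B_1|,|B_2|\ge\delta N$, and*

*(ii) some model of $KB_0[\vec\tau]$ of size $N$ has $|A|\le j$.*

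*Let $\mu$ be a prior that inherits.*

*(a) If $\mu$ is moderate, there is $k$, depending only on $\mu$, $\delta$, and $j$, such that for all small enough $\vec\tau$,*
$$\lim_{N\to\infty}\mu_N\big(\,|A|<k\ \big|\ (KB_0\wedge D)[\vec\tau]\,\big)=1.$$

*(b) If $\mu$ is smooth, then for all small enough $\vec\tau$, the probability given $(KB_0\wedge D)[\vec\tau]$ that the world is $A$-minimal for $KB_0[\vec\tau]$, with all constants varying, tends to 1.*

**Example 5.7:** Let $KB_{zoo}$ consist of $D$, the fact $A(Clyde)$, and the statement that zookeepers and poachers are disjoint and each make up about 10% of the domain. Every smooth prior that inherits concludes from $KB_{zoo}$ that Clyde is the only elephant. If we add $A(Dumbo)$, every such prior concludes that $Dumbo=Clyde$. If we instead delete $A(Clyde)$, every such prior concludes that there are no elephants. ∎

Theorem 5.6 does not apply to $KB_{likes}$, whose second default constrains only one pair per elephant. We have proved Theorem 4.3 only for the uniform prior.

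## 6 Ways out

An agent who knows how many elephants there are can of course say so. An agent who does not must give up one of the hypotheses on its method of inference. We consider them in turn.

### 6.1 Weakening inheritance

The proofs use reference classes that mention constants, as [BGHK96, Theorem 5.16] permits. Banning such classes gains little. Take two further unary predicates $S_1,S_2$, and let $\sigma$ say that $S_i$ holds of $c_i$ alone. Theorem 5.6 then holds with the conditioning on $KB_0\wedge\sigma\wedge D$, even if inheritance is assumed only for constant-free classes. To see this, add $\sigma$ to each background in the proofs, write $S_1(x)$ and $S_2(y)$ for $x=c_1$ and $y=c_2$, and move $S_1$ whenever $c_1$ is moved.

Keeping inheritance only for single individuals does make a difference.

**Example 6.1:** Let all symbols other than $R$ be uniform and independent. Independently of them, choose a uniformly random set $T$ of "popular" individuals and two independent uniform propensities. Each fact $R(a,b)$ holds with the first propensity if $b\in T$, and with the second otherwise.

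Given $T$, the estimate in Proposition 5.5 applies, uniformly in $T$. So this prior is smooth. The symbols are independent, and each has an isomorphism-invariant distribution. Hence the worlds within each cluster in the proofs of Theorems 5.6 and 5.16 of [BGHK96] remain equally likely, and both of those theorems still hold.

Now condition on $KB_{zoo}$, and fix $B_1$, $B_2$, and Clyde. For small tolerances, $|B_1\cup B_2|\le0.3N$. With probability at least $2^{-0.3N}$, the set $T$ contains $B_1$ and misses $B_2$. In that case $D$ has probability at least $\tau_1\tau_2/4$, whatever $A$ is. So the sum of the probabilities of $D$, over the $2^{N-1}$ choices of $A$, is at least $2^{0.7N}\tau_1\tau_2/8$. The sets with $|A|\le N/10$ contribute at most $e^{H(0.1)N}<2^{N/2}$. Thus this prior concludes that there are more than $N/10$ elephants. ∎

### 6.2 Giving up smoothness

A sufficiently strong prejudice can outweigh the defaults.

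**Example 6.2:** Let $2\le k_N\le N$. Give weight $e^{-k_NN}$ to each world with $|A|<k_N$ and weight 1 to every other world. This prior inherits, by Proposition 5.2.

Condition on $KB_{zoo}$ and fix all symbols except $A$ and $R$. Averaging over $R$, the sets $A$ with fewer than $k_N$ elements have total weight at most $N^{k_N}e^{-k_NN}$. A single set of size $k_N$ containing Clyde has weight at least $2^{-k_NN}$. So the prior concludes that $|A|\ge k_N$.

If $k_N$ is constant, the prior is moderate, so moderation does not suffice for Theorem 5.6(b). Taking $k_N\to\infty$ shows that it cannot be dropped from part (a). ∎

Such a prior has merely settled the question in advance.

### 6.3 Giving up conditioning

The last option resembles the move from undirected to directed models that Weitkämper [Wei21] recommends in statistical relational learning.

**Example 6.3:** First choose the symbols other than $R$, uniformly among the interpretations that extend to a model of the knowledge base. Then choose $R$ uniformly among the extensions. The proof of Proposition 5.2 shows that this method inherits. For a background as in Theorem 5.6, every model of $KB_0$ can be made to satisfy $D$ by changing $R$. So adding $D$ has no effect on beliefs that do not involve $R$.

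However, the method violates Bayes' rule. With no knowledge, it assigns 3/4 to $\theta=(A(c_1)\Rightarrow R(c_1,c_2))$ and 1/4 to $A(c_1)\wedge\theta$. Given $\theta$, it assigns 1/2 to $A(c_1)$, whereas conditioning would give 1/3. ∎

## 7 Summary

We have obtained three answers to the question of what a relational default says about its reference class.

- In the elephant–zookeeper example, random worlds leaves a single elephant. Under the conditions of Theorem 4.4, it draws every conclusion that holds in all minimal worlds.
- For any prior, inheritance makes opposing defaults over large disjoint classes exponentially improbable.
- Under the conditions of Theorem 5.6, every smooth prior that inherits also confines itself to minimal worlds.

None of this contradicts a theorem of [BGHK96]. It does show that the familiar contrast between probabilistic default reasoning and minimization can disappear once defaults concern relations. Example 6.3 leaves open whether a method that departs from conditioning can avoid this while retaining all the other properties established for random worlds.

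## A Proofs of results

### Proof of Theorem 4.3

Fix $\tau_1,\tau_2<\frac12$. Take $w$, $\lambda$, and $n_0$ from Lemma 4.1 for $\alpha=1$ and $\tau=\tau_1$, and put $\rho=e^{-\lambda}<1$. We treat the two knowledge bases together.

Consider an interpretation of *Elephant*, *Zookeeper*, and the three or four constants that satisfies the ground facts. Say that it has $a\ge1$ elephants and $z\ge1$ zookeepers. Its conditional probability is proportional to its *weight* $p(a,z)$, the fraction of interpretations of *Likes* that satisfy both defaults. The first default gives $p(a,z)\le\rho^{az}$. Also $p(a,1)=0$: if Fred is the only zookeeper, the defaults contradict each other, because $\tau_1+\tau_2<1$.

*One elephant.* Let $z_0=\max(n_0,\lceil1/\tau_1\rceil)$, and suppose that $a=1$ and $z\ge z_0$. The first default then permits an exception. There are $z$ ways to have exactly one exception and only one way to have none. So, given the first default, there is an exception with probability at least 1/2. By symmetry, Fred is an exception with probability at least $1/(2z)$, and in that case the second default holds. Thus
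$$p(1,z)\ge\frac{w(z)}{2z}\ge\frac{\rho^z}{2(N+1)^3}.$$
Summing over the sets of zookeepers, the total weight with one elephant is at least
$$\frac{(1+\rho)^N-z_0N^{z_0}}{2(N+1)^3}. \tag{3}$$

*Several elephants.* The total weight with $a\ge2$ is at most
$$N^4\sum_{a,z\ge2}\binom Na\binom Nz\rho^{az}\le2N^4\sum_{2\le a\le z}\binom Na\binom Nz\rho^{az}.$$
Choose $\eta\in(0,\frac12)$ with $e^{2H(\eta)}\le1+\rho^2$, and then an integer $k$ with $\rho^{k\eta}\le\frac14$. Every term of the last sum belongs to one of three groups.

- The terms with $z\le\eta N$ contribute at most $e^{2H(\eta)N}\le(1+\rho^2)^N$, by (2).
- The terms with $z>\eta N$ and $a\ge k$ contribute at most $4^N\rho^{k\eta N}\le1$.
- The terms with $2\le a<k$ contribute at most $kN^k(1+\rho^2)^N$, by the binomial theorem.

Since $\rho^2<\rho$, the total is negligible compared with (3). So the probability of exactly one elephant tends to 1, which proves both claims. ∎

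### Proof of Theorem 4.4

Fix a small $\vec\tau$ with $\tau_i<|\alpha_i-\frac12|$ for $i\le m$. Take $w_i$ and $\lambda_i$ from Lemma 4.1. Let $\mathcal U$ be the set of interpretations of the symbols other than $R$ that have size $N$ and satisfy $KB_0[\vec\tau]$. It is nonempty for large $N$. Whether a world is minimal depends only on the corresponding member of $\mathcal U$.

For $U\in\mathcal U$, let $n_i(U)$ be the size of the $i$th reference class. By (a) and (b), the conditional probability of $U$ is proportional to
$$w(U)=\prod_{i=1}^m w_i(n_i(U)).$$
By (c), each $n_i(U)$ is either 0 or at least $b_N$. So both bounds of Lemma 4.1 apply when $N$ is large.

For each non-minimal $U$, choose a witness $U'\in\mathcal U$, and let $j=|A^U\setminus A^{U'}|\ge1$. By (a), each $\beta_i$ has the same extension in $U$ and $U'$. By (c), it follows that $n_i(U)\ge n_i(U')+jb_N$. Hence
$$w(U)\le(N^{r+1}+1)^{2m}\,e^{-\lambda_1jb_N}\,w(U').$$
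Let $v_N$ be the number of interpretations of $V$. For given $U'$ and $j$, there are at most $N^jv_N$ possibilities for $U$. Therefore
$$\frac{\sum_{U\text{ not minimal}}w(U)}{\sum_{U\in\mathcal U}w(U)}\le(N^{r+1}+1)^{2m}\,v_N\sum_{j\ge1}\left(Ne^{-\lambda_1b_N}\right)^j .$$
By (c) and (d), the right side is $e^{-\lambda_1b_N+o(b_N)}$, which tends to 0. ∎

### Proof of Theorem 5.3

Form two knowledge bases from $KB'\wedge\Delta$ by changing the reference classes in $\Delta$:

- $KB^1$ uses $\psi_1\vee\vec x=\vec c$ and $\psi_2\wedge\vec x\ne\vec c$;
- $KB^2$ uses $\psi_1\wedge\vec x\ne\vec c$ and $\psi_2\vee\vec x=\vec c$.

Both are simple, since $\vec c$ lies in none of the other classes. By inheritance,
$$\Pr\nolimits^\mu_\infty(\neg R(\vec c)\mid KB^1)=\Pr\nolimits^\mu_\infty(R(\vec c)\mid KB^2)=0.$$
So there is $\gamma\in(0,\frac16)$ such that, for each choice of tolerances that are all at most $6\gamma$, both knowledge bases have models of all large sizes and
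$$\mu_N(\neg R(\vec c)\mid KB^1)\le\tfrac16,\qquad\mu_N(R(\vec c)\mid KB^2)\le\tfrac16 \tag{4}$$
for all large $N$. How large $N$ must be may depend on the tolerances.

Let $\vec\tau$ and $m_N$ be as in the theorem. Keep all tolerances fixed except the two belonging to $\Delta$. Write $KB^1_t$ and $KB^2_t$ for the events obtained by setting both of these to $t$.

In a given world, let $n_i$ be the number of tuples other than $\vec c$ that satisfy $\psi_i$. Among those tuples, let $X_1$ count the ones in $\psi_1$ where $R$ fails, and let $X_2$ count the ones in $\psi_2$ where $R$ holds. Among the models of $KB'[\vec\tau]$,
$$\begin{aligned}
KB^1_t&\iff X_1+\mathbf 1_{\neg R(\vec c)}\le t(n_1+1)\ \text{ and }\ X_2\le tn_2,\\
KB^2_t&\iff X_1\le tn_1\ \text{ and }\ X_2+\mathbf 1_{R(\vec c)}\le t(n_2+1).
\end{aligned}$$

For $s\ge0$, let $E_s$ be the event that $KB'[\vec\tau]$ holds, $X_1\le sn_1$, and $X_2\le sn_2$. It is nonempty for large $N$: take a model of the background and let $R$ be the union of the classes with $\alpha_i=1$. So $g_N(s)=\ln\mu_N(E_s)$ is finite and nondecreasing in $s$.

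Put $h=1/(m_N-1)$, and take $N$ so large that $0<h\le\gamma$. In every model of $KB'[\vec\tau]$ we have $hn_i\ge1$. Hence, for $t\in[3\gamma,6\gamma]$,
$$E_{t-h}\subseteq KB^i_t\subseteq E_{t+h}\qquad(i=1,2).$$
Split $E_{t-h}$ according to the truth of $R(\vec c)$, and apply (4). For each fixed $t$ and all large $N$,
$$\mu_N(E_{t-h})\le\mu_N\big(KB^1_t\wedge\neg R(\vec c)\big)+\mu_N\big(KB^2_t\wedge R(\vec c)\big)\le\tfrac13\,\mu_N(E_{t+h}).$$

Thus the nonnegative functions $t\mapsto g_N(t+h)-g_N(t-h)$ have lower limit at least $\ln3>1$ at every point of $[3\gamma,6\gamma]$. By Fatou's lemma, for all large $N$,
$$\begin{aligned}
3\gamma&\le\int_{3\gamma}^{6\gamma}\big(g_N(t+h)-g_N(t-h)\big)\,dt\\
&=\int_{6\gamma-h}^{6\gamma+h}g_N(s)\,ds-\int_{3\gamma-h}^{3\gamma+h}g_N(s)\,ds\\
&\le2h\,\big(\ln\mu_N(KB'[\vec\tau])-g_N(2\gamma)\big).
\end{aligned}$$
Consequently, for large $N$,
$$\mu_N(E_{2\gamma}\mid KB'[\vec\tau])\le e^{-3\gamma(m_N-1)/2}\le e^{-\gamma m_N}.$$
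Finally, every model of $(KB'\wedge\Delta)[\vec\tau]$ has $X_i\le\gamma(n_i+1)\le2\gamma n_i$, and so lies in $E_{2\gamma}$. ∎

### Proof of Theorem 5.6

By decreasing $\delta$, we may assume that it is rational and at most 1/3.

**Part (a).** We need one exponent $\gamma$ that works for all large lower bounds on $|A|$. We obtain it by letting a tolerance express the lower bound. Let $KB_*$ be the conjunction of
$$\forall y\,\neg(B_1(y)\wedge B_2(y)),\qquad\delta\preceq_3\|B_1(y)\|_y,\qquad\delta\preceq_3\|B_2(y)\|_y,$$
$$\exists x\,A(x),\qquad\|x=y\mid A(x)\wedge A(y)\|_{x,y}\approx_40 .$$
The last two conjuncts together say that $|A|\ge1/\tau_4$. This sentence is only auxiliary, and we choose its tolerances independently of any in $KB_0$.

The knowledge base $KB_*\wedge D$ is simple. Let $\gamma$ be given by Theorem 5.3, with $\Delta=D$ and $\vec c=(c_1,c_2)$. Let $K$ be the constant of moderation for sets of size at most $j$. Choose an integer $k\ge1/\gamma$ with $\gamma\delta k/2>K$.

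In $KB_*$, set $\tau_3=\min(\gamma,\delta/2)$ and $\tau_4=1/k$. In its models, both reference classes of $D$ have at least $k\delta N/2$ pairs. By (i), its models include every large model of $KB_0[\vec\tau]$ with $|A|\ge k$. So, for small $\vec\tau$ and large $N$, Theorem 5.3 gives
$$\mu_N\big((KB_0\wedge D)[\vec\tau]\wedge|A|\ge k\big)\le e^{-\gamma\delta kN/2}.$$

By (ii), some model of $KB_0[\vec\tau]$ has $|A|\le j$. Let $S$ be its set $A$. Take the $S$-description that copies its unary predicates and constants, and makes $R(a,b)$ true exactly when $b\in B_1$. Every world that fits this description satisfies $(KB_0\wedge D)[\vec\tau]$. Hence
$$\mu_N\big((KB_0\wedge D)[\vec\tau]\big)\ge e^{-KN}.$$
The ratio of the two bounds tends to 0, which proves (a).

**Part (b).** The plan is to turn a non-minimal world into one in which a non-elephant happens to have the likes and dislikes of an elephant. Smoothness makes the change cheap, and Theorem 5.3 makes the result improbable.

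By Proposition 5.5, part (a) applies. Let $k$ be the bound that it provides. Let $\Delta$ consist of the following two defaults, with new subscripts:
$$\|R(x,y)\mid x=c_1\wedge B_1(y)\|_{x,y}\approx1,\qquad\|R(x,y)\mid x=c_1\wedge B_2(y)\|_{x,y}\approx0 .$$
Put $KB'=KB_0\wedge\neg A(c_1)\wedge D$. Its background $KB_0\wedge\neg A(c_1)$ is eventually consistent, by (ii) and because $c_1$ does not occur in $KB_0$. This background entails that the four reference classes are disjoint, and that $(c_1,c_2)$ lies in neither class of $D$.

So Theorem 5.3 applies to $KB'\wedge\Delta$, with $m_N=\delta N$ and some exponent $\gamma'>0$. Set the two new tolerances to $\gamma'$, and let $F$ be the event that $KB'\wedge\Delta$ holds. For small $\vec\tau$ and large $N$,
$$\mu_N(F)\le e^{-\gamma'\delta N}\,\mu_N\big((KB_0\wedge D)[\vec\tau]\big). \tag{5}$$

Put $\epsilon=\gamma'\delta/3$, and take $\eta$ from the definition of smoothness for $k$ and $\epsilon$. Suppose that the vocabulary has $u$ unary predicates and $q$ constants. If $|S|\le k$, then by (2) the number of $S$-descriptions within $\eta N$ entries of a given one is at most
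$$N^q\exp\Big((u+k)N\,H\big(\eta/(u+k)\big)\Big).$$
Decrease $\eta$ so that this is at most $e^{\epsilon N}$ for large $N$. None of $k,\gamma',\epsilon,\eta$ depends on $\vec\tau$. We may therefore also require that $k\max(\tau_1,\tau_2)\le\eta/2$.

Fix a set $S$ with $|S|<k$. Call an $S$-description *bad* if it has $A=S$ and its worlds satisfy $(KB_0\wedge D)[\vec\tau]$ but are not minimal. These properties are determined by the description. From each bad $\omega$, form an $S$-description $\omega'$ in three steps.

1. Using non-minimality, replace $A$ by a proper subset $A'$ of $S$, and change the constants occurring in $KB_0$, so that $KB_0[\vec\tau]$ still holds.
2. Move $c_1$ to an element of $S\setminus A'$.
3. For every $a\in S$, make $R(a,b)$ true for all $b\in B_1$ and false for all $b\in B_2$.

The first two steps change at most $k+q$ entries. The third changes only the exceptions to $D$ in $\omega$, and there are at most $k\max(\tau_1,\tau_2)N\le\eta N/2$ of these. So, for large $N$, the descriptions $\omega$ and $\omega'$ differ in at most $\eta N$ entries. It follows that $\mu_N(\omega)\le e^{\epsilon N}\mu_N(\omega')$, and that each $\omega'$ arises from at most $e^{\epsilon N}$ bad descriptions.

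Every world that fits $\omega'$ satisfies $KB_0[\vec\tau]\wedge\neg A(c_1)$, and satisfies all four defaults without exception. Hence $\omega'\subseteq F$. Distinct $S$-descriptions are disjoint, so the bad $S$-descriptions have total probability at most $e^{2\epsilon N}\mu_N(F)$.

There are at most $N^k$ choices of $S$. By (5), the conditional probability that the world is non-minimal and has $|A|<k$ is therefore at most
$$N^k\,e^{2\epsilon N}\,e^{-\gamma'\delta N}=N^ke^{-\epsilon N},$$
which tends to 0. By (a), the conditional probability that $|A|\ge k$ also tends to 0. ∎
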